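# The Rank Needed to Sample a Factorized Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Large matrices are routinely learned in the factorized form $WW^\top$, where $W$ has $k$ columns. With $N$ observations and a convex loss, rank $k\ge\sqrt{2N}$ makes optimization tractable in every dimension, but a corresponding bound for posterior sampling has been missing. We show that the rank needed for sampling is essentially linear in $N$. Once $k\ge C_0N$ for an absolute constant $C_0$, the predictions have a log-concave law and Langevin dynamics samples the posterior in polynomial time, for all measurements, dimensions and temperatures. Conversely, log-concavity can fail at $k=N$, Langevin dynamics can relax exponentially slowly at $k\approx N/4$, and sampling is NP-hard even under the promise $k\ge N^{1-\alpha}$, for any fixed $\alpha>0$.

## 1 Introduction

An engineer adapts a large network to a few hundred labeled documents; a physicist reconstructs a quantum state from a short list of expectation values; a statistician regresses a clinical outcome on matrix-valued scans. All three must learn a matrix with far more entries than they have observations, and all three would like error bars.

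A common approach writes the matrix as $WW^\top$ with $W\in\mathbb R^{d\times k}$. The model makes $N$ predictions
$$Q_i(W)=\operatorname{tr}(W^\top A_iW),\qquad i=1,\dots,N,$$
where the $A_i$ are known symmetric matrices, and a convex loss $\ell$ scores them. Under the standard Gaussian prior $\gamma$, the posterior is
$$\pi(dW)\propto e^{-\ell(Q(W))}\,\gamma(dW).\tag{1}$$
The temperature is absorbed into $\ell$. Stacking two factors gives the bilinear predictions $\langle X_i,W_1W_2^\top\rangle$ as a special case. Thus (1) covers matrix sensing, probabilistic matrix factorization, and low-rank adaptation (LoRA) of a linearized network.

The mode of (1) is well understood. The convex problem $\min_{S\succeq0}\frac12\operatorname{tr}S+\ell\big((\operatorname{tr}A_iS)_i\big)$ has a solution of rank at most $\sqrt{2N}$ (Barvinok, 1995; Pataki, 1998). This much rank therefore reduces the search for the mode to convex programming, whatever the dimension, the data and the temperature.

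What rank, as a function of $N$ alone, makes it possible to *sample* from (1)? We are not aware of any such bound in the literature. This article determines its order.

| Property, required for all data | Holds when | Fails when |
|---|---|---|
| The predictions have a log-concave law | $k\ge C_0N$ (Thm. 3.7) | $k\le N$ (Prop. 3.2) |
| Polynomial Langevin relaxation time | $k\ge C_0N$ (Thm. 3.8) | $k\le (N-1)/4$ (Thm. 4.3) |
| A polynomial-time sampler exists | $k\ge C_0N$ (Thm. 4.1) | only $k\ge N^{1-\alpha}$ is promised, unless RP = NP (Thm. 4.4) |

## 2 Background

We review rank bounds for optimization and then the available guarantees for sampling.

Burer and Monteiro (2003) turned the Barvinok–Pataki bound into an algorithm. At rank of order $\sqrt N$, spurious local minima generically disappear for smooth semidefinite programs (Boumal et al., 2016), quadratic networks (Du and Lee, 2018), and linearized LoRA (Jang et al., 2024).

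Moitra and Risteski (2020) asked which meaningful nonconvex posteriors can be sampled in polynomial time, and studied the squared-loss version of (1) with a flat prior. Their guarantee needs restricted isometry or incoherence, low temperature, and a start near an orbit of minimizers. It gives mixing in a neighborhood of that orbit. Recent analyses of Langevin and gradient dynamics treat particular random data models (Gheissari et al., 2026; Martin et al., 2026).

Other work lets the width grow. McDonald and Barron (2024) obtain a log-concave coupling for two-layer networks with an $\ell_1$-ball prior when the number of parameters is at least of order $(\beta N)^2$, where $\beta$ is the inverse temperature. Mean-field methods give log-Sobolev inequalities uniform in the width, with constants that deteriorate rapidly at low temperature (Chewi et al., 2024).

The closest temperature-free statement is classical. For $k\ge d+1$ the Wishart density is log-concave, and hence so is the law of $Q$ (Prékopa, 1973). Here $d$ may be replaced by the dimension of the sum of the ranges of the $A_i$, which gives a linear bound when these have bounded rank. It does not help for dense sensing matrices, where one measurement can already have rank $d$.

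Our proof compares two independent samples after rotating them into each other. Such duplicate variables are standard in correlation inequalities (Ginibre, 1970; Lebowitz, 1974), and Barthe and Cordero-Erausquin (2013) use group actions to bound variances. We also use the integrated Bochner formula (see Bakry et al., 2014) and the vector field method for Hardy inequalities (Mitidieri, 2000).

## 3 Theoretical Analysis

Throughout, $N\ge1$ and $\ell:\mathbb R^N\to[0,\infty)$ is smooth and convex. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. A function or law is *invariant* if it is unchanged by $W\mapsto WR$ for every $R\in O(k)$. The posterior is invariant, as is every function of the learned matrix $WW^\top$.

We use three standard facts (see Saumard and Wellner, 2014). Log-concave probability measures, possibly supported on an affine subspace, are closed under linear images and weak limits. A log-concave density is bounded. Finally, reweighting a log-concave measure by $e^{-|x|^2/2}$ gives covariance at most $I$ (Brascamp and Lieb, 1976).

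### 3.1 Basic Properties

Let $\Sigma=\frac1k\mathbb E_\pi WW^\top$ be the posterior covariance of one column, and let $\bar\ell=\mathbb E_\gamma\,\ell(Q)$.

**Proposition 3.1.** *For every $k$, $\|\Sigma\|\le2+4\bar\ell/k$.*

*Proof.* By Jensen's inequality, $\mathrm{KL}(\pi|\gamma)=-\mathbb E_\pi\ell-\log\mathbb E_\gamma e^{-\ell}\le\bar\ell$. For a unit vector $x$, the entropy inequality gives
$$\tfrac k4\,x^\top\Sigma x\le \mathrm{KL}(\pi|\gamma)+\log\mathbb E_\gamma e^{|W^\top x|^2/4}\le\bar\ell+\tfrac k2\log2.\qquad\square$$

The next observation shows that the rank which suffices for optimization does not give log-concavity.

**Proposition 3.2.** *If $k\le N$, there are bilinear measurements for which the prior law of $Q$ is not log-concave.*

*Proof.* Let $W$ have rows $w_0,\dots,w_N$, and put $Q_i=\langle w_0,w_i\rangle$. Given $w_0$, the vector $Q$ is $\mathcal N(0,|w_0|^2I)$. Its density is therefore proportional to $\mathbb E\,|w_0|^{-N}e^{-|y|^2/(2|w_0|^2)}$. As $y\to0$, this increases to $\mathbb E|w_0|^{-N}=\infty$. $\square$

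### 3.2 Exact Representation of Two Samples

We identify the Grassmannian of $k$-planes in $\mathbb R^{2k}$ with
$$\mathcal G=\{P\in\mathrm{Sym}(2k):P^2=I,\ \operatorname{tr}P=0\}.$$
It carries the Frobenius metric and the uniform probability measure $\mathrm{vol}$. If $D=\operatorname{diag}(I_k,-I_k)$ and $O$ is Haar distributed on $O(2k)$, then $ODO^\top$ has law $\mathrm{vol}$.

For $Z\in\mathbb R^{d\times2k}$, define
$$y_i=\tfrac12\operatorname{tr}(Z^\top A_iZ),\qquad h_i(P)=\tfrac12\operatorname{tr}(Z^\top A_iZP),\qquad U(x)=\ell(y+x)+\ell(y-x).$$
Then $h$ is linear, and $U$ is convex and even whatever the data are. Set
$$\nu(dP)\propto e^{-U(h(P))}\,\mathrm{vol}(dP).\tag{2}$$
This law is symmetric under $P\mapsto-P$.

**Proposition 3.3.** *Let $(Z,O)$ have density proportional to $e^{-U(h(ODO^\top))}$ with respect to the product of standard Gaussian and Haar measure. Write $ZO=[W,W']$ and $P=ODO^\top$. Then $W$ and $W'$ are independent with law $\pi$. Moreover $Q(W)=y+h(P)$, $Q(W')=y-h(P)$, and the law of $P$ given $Z$ is (2).*

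*Proof.* We have $WW^\top=Z\frac{I+P}2Z^\top$ and $W'W'^\top=Z\frac{I-P}2Z^\top$, which gives the formulas for $Q$. The density is thus $e^{-\ell(Q(W))-\ell(Q(W'))}$ up to a constant. Under the product measure $ZO$ is standard Gaussian, and $P$ is uniform and independent of $Z$. The distributional claims follow. $\square$

The dimension $d$ has disappeared from (2), so it remains to study one family of measures on a compact manifold.

### 3.3 Log-Concavity of the Predictions

**Proposition 3.4.** *Suppose that for every linear $h:\mathrm{Sym}(2k)\to\mathbb R^N$,*
$$\nu\propto e^{-|h|^2/2}\,\mathrm{vol}\quad\text{satisfies}\quad\int hh^\top d\nu\preceq I.\tag{3}$$
*Then the prior law of $Q$ is log-concave for all $d$ and all $A_1,\dots,A_N$.*

*Proof.* Take $\ell(x)=\frac\tau2|x-x_0|^2$, so that $U(x)=\tau|x|^2+\text{const}$. Proposition 3.3, and (3) applied to $\sqrt{2\tau}\,h$, give
$$\operatorname{Cov}_\pi(Q)=\tfrac12\mathbb E\,(Q(W)-Q(W'))^{\otimes2}=2\,\mathbb E\,hh^\top\preceq I/\tau .$$
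Let $p_\tau$ be the prior law of $Q$ convolved with $\mathcal N(0,I/\tau)$. Differentiating under the integral gives $\nabla^2\log p_\tau(x_0)=\tau^2\operatorname{Cov}_\pi(Q)-\tau I\preceq0$. So $p_\tau$ is log-concave, and we let $\tau\to\infty$. $\square$

Three small cases can be solved exactly, and we consider them before the general one.

**Proposition 3.5.** *For $N\in\{1,3,7\}$, the least $k$ for which the prior law of $Q$ is always log-concave is $N+1$.*

*Proof.* By Propositions 3.2 and 3.4, it suffices to check (3) for $k=N+1$. Let $L_x$ be left multiplication by $x\in\mathbb R^k$ in the complex numbers, quaternions or octonions, so that $L_x^\top L_x=|x|^2I$. The linear map
$$P(x_0,x)=\begin{pmatrix}x_0I&L_x^\top\\L_x&-x_0I\end{pmatrix}$$
sends the sphere $S^k$ into $\mathcal G$. Hence $\mathrm{vol}$ is the law of $OP(s)O^\top$, with $s$ uniform on $S^k$ and $O$ independent and Haar.

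Given $O$, the vector $h$ is a linear function of a $(k-1)$-dimensional orthogonal projection of $s$. That projection is uniform on a ball, so the conditional law of $h$ is even and log-concave. After reweighting by $e^{-|h|^2/2}$, its second moment is at most $I$. Averaging over $O$ gives (3). $\square$

For general $k$ such spheres are unavailable, and we use curvature instead. The Ricci curvature of $\mathcal G$ is of order $k$, while the weight in (2) acts through only $N$ linear functions. Its gradient can be arbitrarily large, but an integration by parts removes it. The cost is a singularity where $dh$ loses rank, which two Hardy inequalities control. The proof is given in Appendix B.

**Theorem 3.6.** *There is an absolute constant $C_0$ with the following property. Let $k\ge C_0N$, let $h:\mathrm{Sym}(2k)\to\mathbb R^N$ be linear, and let $U$ be smooth, even and convex. Then the measure (2) satisfies*
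$$\operatorname{Var}_\nu f\le\frac8k\int|\nabla f|^2d\nu$$
*for all smooth $f$. Moreover, (3) holds.*

Proposition 3.4 now gives our first main result.

**Theorem 3.7.** *If $k\ge C_0N$, then for all $d$ and all $A_1,\dots,A_N$ the prior law of $Q$ is log-concave. Hence so is its posterior law, for every convex loss.*

Test predictions can be included by counting them in $N$.

### 3.4 Spectral Gap

Log-concavity of $Q$ does not by itself yield a sampler, since its density has no convenient formula and we also want $W$. The same representation controls every function of the learned matrix.

**Theorem 3.8.** *If $k\ge C_0N$, then every invariant $F\in C_c^\infty(\mathbb R^{d\times k})$ satisfies*
$$\operatorname{Var}_\pi F\le2\,\mathbb E_\pi\operatorname{tr}(\nabla F^\top\Sigma\,\nabla F)\le2\|\Sigma\|\,\mathbb E_\pi|\nabla F|^2 .$$

*Proof.* Use Proposition 3.3. By invariance, $F(W)=f_Z(P)$ and $F(W')=f_Z(-P)$ for a smooth function $f_Z$ on $\mathcal G$. The symmetry of $\nu$ and Theorem 3.6 give
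$$\operatorname{Var}_\pi F=\tfrac12\mathbb E\,(f_Z(P)-f_Z(-P))^2\le2\,\mathbb E\operatorname{Var}_\nu f_Z\le\tfrac{16}k\,\mathbb E|\nabla f_Z(P)|^2 .$$
To compute the gradient, move $O$ along $Oe^{s\Omega}$ with $\Omega=\begin{pmatrix}0&-\omega^\top\\\omega&0\end{pmatrix}$. These motions produce every tangent vector $\dot P$, and they satisfy $|\dot P|^2=8|\omega|^2$ and $\dot W=W'\omega$. Hence
$$|\nabla f_Z(P)|^2=\tfrac18|W'^\top\nabla F(W)|^2 .$$
Finally, $W'$ is independent of $W$ and $\mathbb E\,W'W'^\top=k\Sigma$. $\square$

The covariance of $\pi$ is $\Sigma\otimes I_k$. So on invariant functions the Poincaré constant is at most twice the largest posterior variance. This is the form of bound that Kannan et al. (1995) proposed for log-concave measures, although $\pi$ need not be log-concave.

## 4 Posterior Simulation

We now turn to computation.

### 4.1 Sampling with Langevin Dynamics

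Let $V(W)=\frac12|W|^2+\ell(Q(W))$, and let $\mu_t$ be the law at time $t$ of
$$dW_t=-\nabla V(W_t)\,dt+\sqrt2\,dB_t .$$
For the discrete algorithm, let $\operatorname{proj}_R$ be projection onto the ball of radius $R$. Start uniformly on the unit ball and iterate
$$W\leftarrow W-s\,\nabla V(\operatorname{proj}_RW)+\sqrt{2s}\,\xi,\qquad\xi\sim\gamma.\tag{4}$$

**Theorem 4.1.** *Let $k\ge C_0N$.*

1. *For every invariant $\mu_0$, $\ \chi^2(\mu_t|\pi)\le\exp\!\big(-t/(2+4\bar\ell/k)\big)\,\chi^2(\mu_0|\pi)$.*
2. *Suppose $\|A_i\|\le1$ and $\|\nabla^2\ell\|\le\beta$. For suitable $R$ and $s$, iteration (4) reaches total variation distance $\varepsilon$ from $\pi$ in a number of steps polynomial in $d,k,\beta,\ell(0)$ and $1/\varepsilon$.*

This follows from Theorem 3.8 by standard arguments, given in Appendix C.

### 4.2 Slow Mixing at Smaller Linear Rank

The singularity in Proposition 3.2 can be made to store a bit. Let $W$ have rows $v,v',u_1,u_1',\dots,u_{2k},u_{2k}'$. Observe each $\langle u_j,v\rangle$ and $\langle u_j',v'\rangle$ with target $0$, and $|v|^2+|v'|^2$ with target $1$. Let $\ell$ be $\beta/2$ times the sum of squared residuals, with $\beta=k^4$. We call this instance, which has $4k+1$ measurements, the *switch*. Write $r=|v|^2$ and $r'=|v'|^2$.

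**Proposition 4.2.** *For all large $k$, with posterior probability at least $1-e^{-k}$, the pair $(r,r')$ is within $2/k$ in each coordinate of $(1,0)$ or of $(0,1)$. The two outcomes are equally likely.*

*Proof.* Put $\epsilon=k^{-4}$ and $m(r)=r^{k/2-1}(r+\epsilon)^{-k}$. Integrating out each $u_j$ contributes $(1+\beta r)^{-1/2}$. So $(r,r')$ has the symmetric unnormalized density
$$m(r)\,m(r')\,e^{-(r+r')/2}\,e^{-\beta(r+r'-1)^2/2}.$$
We have
$$\int_0^\epsilon m\ge\tfrac2k2^{-k}k^{2k},\qquad\int_0^\infty m\le\tfrac4kk^{2k},\qquad\int_{1/k}^\infty m\le\tfrac2kk^{k/2}.$$
Also $m\ge\frac12$ on $(1-\epsilon,1)$. The region $(0,\epsilon)\times(1-\epsilon,1)$ therefore has mass at least $c\,k^{2k-5}2^{-k}$, for an absolute $c>0$.

The event $\min(r,r')>1/k$ has mass at most $4k^{k-2}$. The event $|r+r'-1|>1/k$ has mass at most $16k^{4k-2}e^{-k^2/2}$. Both are $o(e^{-k})$ times the total mass, and outside them the conclusion holds. $\square$

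**Theorem 4.3.** *For all large $k$ and all $N\ge4k+1$, there is a squared-loss instance with $\|A_i\|\le1$ and with $d,\beta,\ell(0),\|\Sigma\|$ polynomial in $k$, and an invariant $F$, such that*
$$\operatorname{Var}_\pi F\ge\tfrac12,\qquad\mathbb E_\pi|\nabla F|^2\le Ce^{-k}.$$

*Proof.* Take the switch, padded with zero measurements. Proposition 3.1 bounds $\|\Sigma\|$. Let $F=\chi(r,r')$, where $\chi$ is a fixed smooth, compactly supported, antisymmetric function equal to $1$ near $(1,0)$. Then $\mathbb E_\pi F=0$, and $|\nabla F|$ is bounded by an absolute constant. Outside an event of probability $e^{-k}$, we have $F^2=1$ and $\nabla F=0$. $\square$

### 4.3 Hardness at Sublinear Rank

**Theorem 4.4.** *Fix $\alpha\in(0,1)$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized algorithm with running time polynomial in $d,k,\beta,\ell(0)$ samples $\pi$ within total variation $1/4$ on all squared-loss instances with $\|A_i\|\le1$ and $k\ge N^{1-\alpha}$.*

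*Proof.* Positive one-in-three satisfiability asks for $n$ bits such that each of $m$ given triples contains exactly one $1$. It is NP-complete (Schaefer, 1978). Let $k=(n+m)^a$, where $a\ge2$ is an integer with $(1+1/a)(1-\alpha)<1$.

Build one switch for each variable, on disjoint rows. For each triple $\{i,j,l\}$, add the measurement $(r_i+r_j+r_l)/k$ with target $1/k$. Then $N\le5k^{1+1/a}$, so $k\ge N^{1-\alpha}$ for large inputs. The posterior is the product of the switch posteriors, reweighted by
$$\Psi=\prod_{\{i,j,l\}}e^{-k^2(r_i+r_j+r_l-1)^2/2}\le1 .$$

Read off the bits $\mathbb 1\{r_i>1/2\}$. Suppose every switch obeys Proposition 4.2. Then $\Psi\ge e^{-18m}$ if the bits form a solution, and $\Psi\le e^{-k^2/8}$ otherwise. If a solution exists, the posterior probability of failing to read one is therefore at most
$$\frac{ne^{-k}+e^{-k^2/8}}{2^{-n}(1-e^{-k})^ne^{-18m}}=o(1).$$
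A sampler would find a checkable solution with probability at least $1/2$. $\square$

The reduction reads only these bits, so it also applies to samples rounded to polynomial precision.

## 5 Discussion

Optimization and sampling need different ranks. In the worst case, the rank needed for log-concave predictions and for fast Langevin relaxation is $\Theta(N)$. No polynomial-time algorithm improves the exponent unless RP = NP. In particular, there are ranks far above $\sqrt{2N}$ at which the mode is found by convex programming while sampling is NP-hard.

Some gaps remain. Our constant $C_0$ is large, and we have not optimized it. Proposition 3.5 suggests that the exact threshold for log-concavity is $N+1$, but we have proved this only for $N=1,3,7$. Algorithms other than Langevin dynamics might succeed at slightly sublinear rank. Theorems 4.3 and 4.4 use squared row norms as measurements, so they concern the full model (1) and not its bilinear subclass. Finally, typical data may need much less rank than the worst case.

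## Appendix A: Grassmannian Refresher

The manifold $\mathcal G$ is compact and connected. Its tangent vectors at $P$ are the symmetric matrices that anticommute with $P$, and its normal vectors are those that commute with $P$.

**Lemma A.1.** *The Ricci tensor of $\mathcal G$ is $\frac{k-1}4$ times the metric. If $M$ is symmetric and traceless with $|M|=1$, then $h(P)=\operatorname{tr}(MP)$ satisfies*
$$|\nabla h|,\ \|\nabla^2h\|,\ \|\nabla^3h\|\le1,\qquad\Delta h=-\tfrac k2h,\qquad\tfrac12\Delta|\nabla h|^2\ge\tfrac k4-k|\nabla h|^2.\tag{5}$$
*Here the norm of a multilinear form is its supremum over unit vectors.*

*Proof.* For tangent $X,Y$, put $\Omega=XP/2$, which is skew-symmetric. Then $[\Omega,P]=X$, and
$$[\Omega,Y]=-\tfrac12P(XY+YX)=:\mathrm{II}(X,Y)$$
is normal. So $e^{s\Omega}Pe^{-s\Omega}$ is a geodesic, conjugation by $e^{s\Omega}$ is parallel transport along it, and $\mathrm{II}$ is the second fundamental form.

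The gradient $\nabla h$ is the tangent part of $M$, and
$$\nabla^2h(X,Y)=\operatorname{tr}\big(M\,\mathrm{II}(X,Y)\big),\qquad\nabla^3h(T;X,Y)=\operatorname{tr}\big([M,TP/2]\,\mathrm{II}(X,Y)\big).$$
The nuclear norm of $\mathrm{II}(X,Y)$ is at most $|X||Y|$, which gives the three norm bounds.

By homogeneity we may work at $P=D$. An orthonormal tangent basis is $Y_{ab}=(E_{ab}+E_{ba})/\sqrt2$ for $a\le k<b$, where $E_{ab}$ are the matrix units. It satisfies $\sum Y_{ab}^2=\frac k2I$, and $\sum Y_{ab}XY_{ab}=\frac12X$ for tangent $X$. The first identity gives $\Delta h=-\frac k2h$. Together with the Gauss equation, they give
$$\operatorname{Ric}(X,X)=\tfrac k2|X|^2-\tfrac14\sum|XY_{ab}+Y_{ab}X|^2=\left(\tfrac k2-\tfrac{k+1}4\right)|X|^2.$$

Conjugating by $O(k)\times O(k)$, we may assume that the two diagonal blocks of $M$ are diagonal. Their traces are opposite, so
$$|\nabla^2h|^2\ge\sum_{a,b}\nabla^2h(Y_{ab},Y_{ab})^2=\tfrac14\sum_{a,b}(M_{aa}-M_{bb})^2\ge\tfrac k4\sum_{c=1}^{2k}M_{cc}^2=\tfrac k4\left(1-|\nabla h|^2\right).$$
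Bochner's formula reads $\frac12\Delta|\nabla h|^2=|\nabla^2h|^2-\frac{k+1}4|\nabla h|^2$, and the last bound follows. $\square$

## Appendix B: Grassmannian Inequality Proof

Let $Lf=\Delta f-\langle\nabla(U\circ h),\nabla f\rangle$. We will show that when $k\ge C_0N$, every smooth $f$ satisfies
$$\int(Lf)^2d\nu\ge\frac k8\int|\nabla f|^2d\nu+\int\nabla^2U\big(dh(\nabla f),dh(\nabla f)\big)\,d\nu.\tag{6}$$

This implies Theorem 3.6. Applied to eigenfunctions, it shows that $-L$ has spectral gap at least $k/8$. For (3), take $U=\frac12|\cdot|^2$ and $\theta\in\mathbb R^N$. By symmetry $\theta\cdot h$ has mean zero, so $-Lf=\theta\cdot h$ has a smooth solution. Then (6) gives
$$\int(\theta\cdot h)^2d\nu=\int\theta\cdot dh(\nabla f)\,d\nu\le|\theta|\Big(\int|dh(\nabla f)|^2d\nu\Big)^{1/2}\le|\theta|\Big(\int(\theta\cdot h)^2d\nu\Big)^{1/2}.$$

To prove (6), write $h_i=\operatorname{tr}(M_iP)$ with $M_i$ symmetric and traceless. Pass to an orthonormal basis of their span, and compose $U$ with the corresponding linear map. This leaves (6) unchanged and does not increase $N$. So we assume that the $M_i$ are orthonormal. If the span is zero, (6) is immediate from (7) below.

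Put $\xi=\nabla f$, $u=|\xi|$ and $v=|\nabla^2f|$, so that $|\nabla(u^2)|\le2uv$. Set $I_1=\int u^2d\nu$ and $I_2=\int v^2d\nu$. The integrated Bochner formula is
$$\int(Lf)^2d\nu=I_2+\tfrac{k-1}4I_1+\int\nabla^2U(dh(\xi),dh(\xi))\,d\nu+J,\tag{7}$$
where
$$J=\int\sum_i\partial_iU(h)\,\nabla^2h_i(\xi,\xi)\,d\nu .$$
Our task is to bound $J$ independently of $U$. Below, $\delta=N/k\le1/648$. The letter $C$ denotes absolute constants, while $K$ denotes constants that may depend on $k,h,U$ and $f$.

### B.1 The Critical Set

Let $G_{ij}=\langle\nabla h_i,\nabla h_j\rangle$. For a unit vector $t\in\mathbb R^N$, put $h_t=t\cdot h$ and $r_t=|\nabla h_t|=(t^\top Gt)^{1/2}$. Lemma A.1 applies to each $h_t$, so $G\preceq I$. Define
$$\Lambda=1/\lambda_{\min}(G)\ge1,\qquad H=h^\top G^{-1}h\le K\Lambda .$$

We first show that $\Lambda$ is integrable. Let $q=N+3\le k/8$ and $S_j=\int(r_t^2+\epsilon)^{-j/2}d\mathrm{vol}$. Integrate the last bound in (5) against $(r_t^2+\epsilon)^{-q/2}$, and use $|\nabla r_t^2|\le2r_t$:
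$$\tfrac k4S_q-kS_{q-2}\le\tfrac q4\int(r_t^2+\epsilon)^{-q/2-1}|\nabla r_t^2|^2\,d\mathrm{vol}\le qS_q .$$
Thus $S_q\le8S_{q-2}\le8S_q^{1-2/q}$. Letting $\epsilon\to0$ gives $\int r_t^{-q}d\mathrm{vol}\le8^{q/2}$.

The map $t\mapsto r_t$ is $1$-Lipschitz. Markov's inequality and an $\epsilon$-net of size at most $(3/\epsilon)^N$ give
$$\mathrm{vol}\{\Lambda^{-1/2}\le\epsilon\}\le K\epsilon^{q-N}=K\epsilon^3 .$$
Hence $\int\Lambda\,d\nu<\infty$. In particular, the integrals
$$I_\Lambda=\int\Lambda u^2d\nu,\qquad I_H=\int Hu^2d\nu$$
are finite.

Now let $b$ be a vector field that is smooth on $\{\Lambda<\infty\}$, with $|b|\le K\sqrt\Lambda$ and $|\operatorname{div}b|\le K\Lambda$. Then
$$\int\operatorname{div}b\;d\nu=\int\nabla U(h)\cdot dh(b)\,d\nu.\tag{8}$$
To see this, multiply $b$ by $\chi(\Lambda^{-1/2}/\epsilon)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Apply the divergence theorem. Since $\Lambda^{-1/2}=\min_tr_t$ is $1$-Lipschitz on $\mathcal G$, the extra term is at most $K\int\Lambda\,\mathbb 1\{\Lambda^{-1/2}\le2\epsilon\}\,d\nu$, which tends to zero. The formulas below show that every field we use meets these growth conditions.

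### B.2 Divergence Computation

Define the dual frame $\eta_i=\sum_j(G^{-1})_{ij}\nabla h_j$, so that $dh_j(\eta_i)=\mathbb 1\{i=j\}$.

For computations at a point $P_0$, we use the functions $g=G(P_0)^{-1/2}h$ and their dual frame $\tilde\eta=G(P_0)^{1/2}\eta$. This constant change of basis preserves any field $\sum_ic_i\eta_i$ whose coefficients are obtained by applying one linear operator to the $h_i$.

At $P_0$, the vectors $e_a=\nabla g_a$ are orthonormal and $|g|^2=H$. Write $B_a=\nabla^2g_a$. By (5),
$$\Big\|\sum_as_aB_a\Big\|\le\sqrt\Lambda\,|s|\quad(s\in\mathbb R^N),\qquad\|\nabla^3g_a\|\le\sqrt\Lambda .$$
Differentiating the inverse Gram matrix at $P_0$ gives
$$m_a:=\operatorname{div}\tilde\eta_a=-\tfrac k2g_a-w_a,\qquad w_a=\sum_c\big[B_a(e_c,e_c)+B_c(e_c,e_a)\big].$$
Pairing $w$ with a unit vector yields $2N$ terms, each at most $\sqrt\Lambda$. Therefore
$$|w|\le2N\sqrt\Lambda,\qquad|m|\le\tfrac k2\sqrt H+2N\sqrt\Lambda.\tag{9}$$

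### B.3 First Hardy Inequality

Take $b=\sum_ih_i\eta_i$. Then $|b|^2=H$, $dh(b)=h$, and
$$\operatorname{div}b=N+g\cdot m\le N-\tfrac k2H+2N\sqrt{\Lambda H}.$$
Because $U$ is even and convex, $\nabla U(h)\cdot h\ge0$. So (8) gives $\int\operatorname{div}(u^2b)\,d\nu\ge0$, and Cauchy–Schwarz yields
$$\tfrac k2I_H\le NI_1+2N\sqrt{I_HI_\Lambda}+2\sqrt{I_HI_2}.$$
Absorbing $I_H$ on the left, we obtain
$$I_H\le4\delta I_1+32\delta^2I_\Lambda+32I_2/k^2.\tag{10}$$

### B.4 Second Hardy Inequality

We need a field that points away from the critical set and is tangent to the level sets of $h$.

Let $\varphi_t=\log r_t$, $n=\nabla h_t/r_t$ and $B=\nabla^2h_t$. Then
$$\nabla\varphi_t=\frac{Bn}{r_t},\qquad\nabla^2\varphi_t=\frac{B(I-2nn^\top)B}{r_t^2}+\frac{\nabla^3h_t(\cdot\,;\cdot,n)}{r_t},\qquad\Delta\varphi_t=\frac{\Delta r_t^2}{2r_t^2}-2|\nabla\varphi_t|^2 .$$
From (5),
$$|\nabla\varphi_t|\le\sqrt\Lambda,\qquad\|\nabla^2\varphi_t\|\le2\Lambda,\qquad\Delta\varphi_t\ge\left(\tfrac k4-2\right)r_t^{-2}-k.\tag{11}$$

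Let $\sigma$ be uniform on $S^{N-1}$ and let $p=3N$. Define a soft minimum of the $\varphi_t$ and an associated probability measure:
$$\Phi=-\frac1p\log\int e^{-p\varphi_t}\sigma(dt),\qquad\rho(dt)\propto r_t^{-p}\sigma(dt).$$
Then $\nabla\Phi=\mathbb E_\rho\nabla\varphi_t$ and $\nabla^2\Phi=\mathbb E_\rho\nabla^2\varphi_t-p\operatorname{Cov}_\rho(\nabla\varphi_t)$.

We claim that
$$\mathbb E_\rho\,r_t^{-2}\ge\Lambda/9.\tag{12}$$
Indeed, the substitution $t=G^{-1/2}s/|G^{-1/2}s|$ gives, for any $j$,
$$\int r_t^{-j}\sigma(dt)=(\det G)^{-1/2}\int(s^\top G^{-1}s)^{(j-N)/2}\sigma(ds).$$
Writing $\zeta=s^\top G^{-1}s$, we find
$$\mathbb E_\rho\,r_t^{-2}=\frac{\mathbb E_\sigma\zeta^{N+1}}{\mathbb E_\sigma\zeta^N}\ge(\mathbb E_\sigma\zeta^N)^{1/N}\ge\Lambda\,(\mathbb E_\sigma s_1^{2N})^{1/N}.$$
Finally, $\mathbb E_\sigma s_1^{2N}=\prod_{j=0}^{N-1}\frac{2j+1}{N+2j}\ge\frac{N!}{(3N)^N}\ge9^{-N}$, which proves (12).

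Now take
$$b=\nabla\Phi-\sum_i\langle\nabla h_i,\nabla\Phi\rangle\,\eta_i,$$
the orthogonal projection of $\nabla\Phi$ onto $\ker dh$. It satisfies $|b|\le\sqrt\Lambda$ and $dh(b)=0$. Its divergence is
$$\operatorname{div}b=\Big[\Delta\Phi-\sum_a\nabla^2\Phi(e_a,e_a)\Big]-\sum_aB_a(e_a,\nabla\Phi)-\sum_am_a\langle e_a,\nabla\Phi\rangle .$$
The bracket is the trace of $\nabla^2\Phi$ on $\ker dh$. By (11) and (12), it is at least $(\frac k4-2)\frac\Lambda9-k-2N\Lambda-p\Lambda$. The next sum is at most $N\Lambda$. By (9), the last is at most $\frac k2\sqrt{\Lambda H}+2N\Lambda$. Altogether,
$$\operatorname{div}b\ge\left(\tfrac k{36}-9N\right)\Lambda-k-\tfrac k2\sqrt{\Lambda H}\ge\tfrac k{72}\Lambda-k-\tfrac k2\sqrt{\Lambda H}.$$
By (8), $\int\operatorname{div}(u^2b)\,d\nu=0$. Hence
$$\tfrac k{72}I_\Lambda\le kI_1+\tfrac k2\sqrt{I_\Lambda I_H}+2\sqrt{I_\Lambda I_2},$$
and absorbing $I_\Lambda$ gives
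$$I_\Lambda\le C\left(I_1+I_H+I_2/k^2\right).\tag{13}$$

### B.5 Complete Result

Let $\mathcal E=I_1+I_2/k$, and note that $1/k\le\delta$. For $\delta$ below an absolute constant, substituting (10) into (13) gives
$$I_\Lambda\le C\mathcal E,\qquad\text{and then}\qquad I_H\le C\delta\,\mathcal E.\tag{14}$$

Take $b=\sum_i\nabla^2h_i(\xi,\xi)\,\eta_i$. By (8), $J=\int\operatorname{div}b\;d\nu$, and this integrand does not involve $U$:
$$\operatorname{div}b=\sum_am_aB_a(\xi,\xi)+\sum_a\nabla^3g_a(e_a;\xi,\xi)+2\sum_aB_a(\nabla^2f\,e_a,\xi).$$
In absolute value, the three terms are respectively at most
$$\left(\tfrac k2\sqrt{\Lambda H}+2N\Lambda\right)u^2,\qquad N\Lambda u^2,\qquad2\sqrt{N\Lambda}\,uv\le2N\Lambda u^2+\tfrac12v^2 .$$
Using (14),
$$|J|\le\tfrac k2\sqrt{I_\Lambda I_H}+5NI_\Lambda+\tfrac12I_2\le C\sqrt\delta\,(kI_1+I_2)+\tfrac12I_2 .$$
Choose $C_0$ so large that $C\sqrt\delta\le1/16$. Then $|J|\le\frac k{16}I_1+I_2$. Since $\frac{k-1}4-\frac k{16}\ge\frac k8$ for $k\ge4$, equation (7) gives (6). This proves Theorem 3.6. $\square$

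## Appendix C: Langevin Sampling Proof

Convexity and nonnegativity of $\ell$ give
$$\langle W,\nabla V\rangle=|W|^2+2Q\cdot\nabla\ell(Q)\ge-2\ell(0).$$
So $|W_t|^2$ has drift at most $a:=2dk+4\ell(0)$, and the diffusion does not explode.

Its semigroup is self-adjoint on $L^2(\pi)$ and preserves invariant functions. By averaging over $O(k)$, invariant functions in $C_c^\infty$ are dense in the invariant part of the form domain. Theorem 3.8 therefore gives a spectral gap of at least $1/(2\|\Sigma\|)$ on this subspace. Applying it to $d\mu_0/d\pi-1$ and using Proposition 3.1 proves part 1.

For part 2, "polynomial" means polynomial in $d,k,\beta,\ell(0)$ and $1/\varepsilon$. Smoothness and nonnegativity give $|\nabla\ell(0)|^2\le2\beta\ell(0)$ and $\ell(y)\le2\ell(0)+\beta|y|^2$. Also $|Q(W)|\le\sqrt N|W|^2$. Hence $\bar\ell$ is polynomially bounded.

Let $\mu_0$ be uniform on the unit ball. Then $d\mu_0/d\pi\le e^{\ell(Q)}\,d\mu_0/d\gamma$, so $\log(1+\chi^2(\mu_0|\pi))$ is polynomially bounded. By part 1, $\mu_T$ is within $\varepsilon/3$ of $\pi$ at some polynomial time $T$.

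Choose $R^2=3(1+aT)/\varepsilon$. By optional stopping, the diffusion leaves the ball of radius $R$ before time $T$ with probability at most $\varepsilon/3$. Until then it agrees with the diffusion whose drift is $-\nabla V\circ\operatorname{proj}_R$. That drift is bounded by $K$ and $K$-Lipschitz, for a polynomial $K$.

Iteration (4) is the Euler scheme of this second diffusion. As in Dalalyan (2017), Girsanov's theorem bounds the relative entropy of the interpolated scheme with respect to that diffusion on $[0,T]$ by
$$\tfrac14TK^2\left(K^2s^2+2dks\right).$$
Take $s$ inverse polynomial, with $T/s$ an integer, so that this is at most $2\varepsilon^2/9$. Pinsker's inequality bounds the remaining error by $\varepsilon/3$, and the number of steps $T/s$ is polynomial. $\square$
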